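# Exact Convergence of Truncated Back-propagation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated back-propagation estimates a hypergradient by differentiating only the last $K$ of $T$ lower-level steps. The main theorem of Shaban, Cheng, Hatch and Boots asserts that, under rank and non-interference assumptions, every $K\ge1$ leads to exact stationarity when $T$ is large and the lower-level step size $\gamma$ is small. That statement cannot be proved at full strength, because it is false: we give one problem on which it fails for every admissible $T$ and $\gamma$. We then give a short proof of a corrected theorem. If $T$ is chosen before $\gamma$, the conclusion holds for every $K$, provided the initialization is constant. If $\gamma$ is chosen first, it holds below an explicit conditioning threshold, which cannot be raised. The proof uses one matrix limit and one polarization identity in place of the original term-by-term estimates.

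## 1 INTRODUCTION

Many problems in hyperparameter tuning and meta learning have the form

$$\min_\lambda F(\lambda):=\mathbb E_S\big[f_S(w_T,\lambda)\big],\qquad w_{t+1}=w_t-\gamma\nabla_w g_S(w_t,\lambda),\tag{1}$$

where $w$ is the parameter, $\lambda$ is the hyperparameter, and $S$ is a random context. Back-propagating through all $T$ steps is expensive, so one often keeps only the last $K$.

Shaban et al. [1] state two convergence results for this method. Their Theorem 1 gives approximate stationarity by the standard analysis of biased gradients. Their Theorem 2, the main theorem, claims exact stationarity for every $K$. It rests on a descent lemma, argued by splitting each term of the unrolled derivative into a main part and three errors.

Later descent results for implicit networks assume a well-conditioned parameter Jacobian. The closest to ours are those of Fung et al. [2] and Geng et al. [3]. Gelphman et al. [4] prove stochastic convergence under an assumption of this type, and Bolte et al. [5] bound the error of one-step differentiation. We know of no earlier counterexample to the theorem of [1], which has no such assumption.

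In this paper, we refute that theorem as printed (Theorem 3), prove a corrected form for each order of choosing $T$ and $\gamma$ (Theorem 2), and show that our conditioning threshold is sharp (Theorem 4). The simplification comes from summing the unrolled derivative before estimating it. The full and truncated Jacobians then have explicit limits, which can be compared in one line. No result of [1] is used in our proofs.

### 1.1 Applications

**Hyperparameter optimization.** Here $f$ typically has no direct dependence on $\lambda$, and the initialization is fixed. Theorem 2 gives a sufficient depth $K$ that does not depend on the target accuracy. Theorem 4 shows that too small a depth can fail even when both levels are convex.

**Meta learning.** Here the initialization and $f$ may both depend on $\lambda$. Theorem 3 shows that truncation can then stop at a non-stationary point, even when the non-interference assumption of [1] holds.

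## 2 BILEVEL OPTIMIZATION

### 2.1 Setup

Let $\lambda\in\mathbb R^N$ and $w\in\mathbb R^M$, and omit $S$ from the notation. Throughout, $g$ is $C^2$ and $\beta$-smooth in $w$, the initialization $w_0(\lambda)$ is $C^1$, $0<\gamma\le1/\beta$, and $1\le K\le T$. For a strong convexity constant $\alpha>0$, put $\rho=1-\gamma\alpha$. Transposition is written $\top$.

### 2.2 Computing the hypergradient

Following [1], Jacobians with respect to $\lambda$ are $N\times M$ matrices. Put $B_0=\nabla_\lambda w_0$ and, for $t\ge1$,

$$A_t=I-\gamma\nabla_{w,w}g(w_{t-1},\lambda),\qquad B_t=-\gamma\nabla_{\lambda,w}g(w_{t-1},\lambda).$$

The full and truncated Jacobians of $w_T$ are

$$Z_T=\sum_{t=0}^{T}B_tA_{t+1}\cdots A_T,\qquad Y_T=\sum_{t=T-K+1}^{T}B_tA_{t+1}\cdots A_T.\tag{2}$$

In particular, $Z_t=Z_{t-1}A_t+B_t$. Let $p=\nabla_\lambda f$ and $v=\nabla_w f$, evaluated at $(w_T,\lambda)$. The exact and truncated hypergradients are

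$$d=p+Z_Tv,\qquad h=p+Y_Tv.$$

The method, called $K$-RMD, is $\lambda_{\tau+1}=\lambda_\tau-\eta_\tau h_\tau$ with $\eta_\tau>0$.

Convergence requires constants that do not degenerate along the run. Let $\Lambda$ be a set containing the iterates $\lambda_\tau$. By *full column rank* we mean that the least singular value is bounded away from zero on $\Lambda$. We also use the following convention.

**(U)** $B_0$ is bounded on $\Lambda$. In addition, either $g$ is quadratic in $(w,\lambda)$, or $\nabla_wg(w_0,\lambda)$ is bounded on $\Lambda$ and the second derivatives of $g$ are bounded and uniformly continuous on the closure of the set of pairs $(w_t(\lambda),\lambda)$ under consideration.

In both settings of Lemma 1 below, this uniformity is automatic when $\Lambda$ is compact. The argument of [1] relies on it as well: it takes $A_t$ and $B_t$ to be Lipschitz, and treats $\|w_0-w^*\|$ and the singular values of $B_t$ as constants.

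## 3 TRUNCATED BACK-PROPAGATION

### 3.1 General properties

We first recall the bias estimate of [1], which is unaffected by the correction.

**Proposition 1.** *Suppose $\nabla_{w,w}g\succeq\alpha I$ at $w_{T-K},\dots,w_{T-1}$, and let $M_B=\max_{t\le T-K}\|B_t\|$. Then $\|h-d\|\le2^{T-K+1}\rho^KM_B\|v\|$. If $g$ is globally $\alpha$-strongly convex in $w$, the factor $2^{T-K+1}$ can be replaced by $1/(\gamma\alpha)$.*

Exact convergence depends on the angle between $Z_Tv$ and $Y_Tv$. To control it, define

$$a=1-(1-\gamma\alpha)^K,\qquad b=1-(1-\gamma\beta)^K,\qquad \theta_K=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}<1.$$

**Lemma 1.** *Assume (U) and fix $K\ge1$. In each of the two settings below, there is $c>0$ such that*

$$\langle Z_Tv,Y_Tv\rangle\ge c\|v\|^2\qquad\text{for all }\lambda\in\Lambda,\ v\in\mathbb R^M.\tag{3}$$

*(a) ($T$ first.) The initialization $w_0$ is constant, $\nabla_{\lambda,w}g(w_0,\lambda)$ has full column rank, $T\ge K$ is arbitrary, and $\gamma$ is small enough.*

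*(b) ($\gamma$ first.) The step $\gamma\le1/\beta$ is arbitrary. For some $t_0$, we have $\nabla_{w,w}g\succeq\alpha I$ on every segment $[w_t,w_{t+1}]$ with $t\ge t_0$ and $\lambda\in\Lambda$, so that $A_t$ and $B_t$ have limits $A$ and $B$. The matrix $B$ has full column rank,*

$$\kappa\,\theta_K<1,\qquad\text{where }Z=B(I-A)^{-1},\quad \kappa=\sup_\Lambda\frac{\sigma_{\max}(Z)}{\sigma_{\min}(Z)},\tag{4}$$

*and $T$ is large enough.*

The proof is in Appendix B. In (a), the two Jacobians are asymptotically positive multiples of one matrix. In (b), they tend to $Z$ and $ZD$, where $D=I-A^K$, and we use the identity

$$4m\langle Zv,ZDv\rangle=\|Z(D+mI)v\|^2-\|Z(D-mI)v\|^2,\qquad m=\sqrt{ab}.\tag{5}$$

The vector $(D-mI)v$ is at most $\theta_K$ times as long as $(D+mI)v$, and applying $Z$ increases this ratio by a factor of at most $\kappa$.

As a matrix condition, (4) is classical. It is the criterion for positivity of the symmetrized product of two positive definite matrices [6, 7], here $Z^\top Z$ and $D$. Identity (5) proves what we need of it.

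### 3.2 Convergence

The approximate convergence theorem of [1] is also unaffected. We include it, like Proposition 1, for completeness and claim no novelty for either. The bound $G$ is assumed in the original proof too.

**Theorem 1.** *Let $F$ be $L$-smooth and bounded below. Suppose $\mathbb E[d_\tau\mid\lambda_\tau]=\nabla F(\lambda_\tau)$, and that $\|d_\tau\|\le G$ and $\|h_\tau-d_\tau\|\le\epsilon$ almost surely. With all sums over $1\le\tau\le R$,*

$$\frac{\sum\eta_\tau\mathbb E\|\nabla F(\lambda_\tau)\|^2}{\sum\eta_\tau}\le G\epsilon+\frac{F(\lambda_1)-\inf F+\frac L2(G+\epsilon)^2\sum\eta_\tau^2}{\sum\eta_\tau}.$$

*For $\eta_\tau=\Theta(1/\sqrt\tau)$, this is $\widetilde O\big(\epsilon+(1+\epsilon^2)/\sqrt R\big)$.*

We now state the corrected main theorem.

**Theorem 2.** *Assume (U) and either setting of Lemma 1. Suppose the problem is deterministic, $F$ is $L$-smooth and bounded below, and the non-interference condition*

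$$\langle p,\,d+h-p\rangle\ge c_0\|p\|^2\tag{6}$$

*holds on $\Lambda$ for some $c_0>0$. If $\eta_\tau\to0$ and $\sum\eta_\tau=\infty$, or if $\eta_\tau$ is a small enough constant, then*

$$\lim_{\tau\to\infty}\|\nabla F(\lambda_\tau)\|=0.$$

The proof is in Appendix D. Theorem 2 of [1] claims this conclusion, for every $K$, large $T$ and small $\gamma$, from the following hypotheses:

- $g$ is $C^2$, smooth and locally strongly convex;
- $B_t$ has full column rank near $w_T$;
- condition (6) holds;
- the problem is deterministic, $F$ is smooth and bounded below, and $\|h-d\|$ is bounded.

Apart from making uniformity explicit, each of our settings adds one hypothesis. Setting (a) adds a constant initialization. It covers every $K$ and needs no convexity, although the lower-level solver moves only a short distance in this regime. Setting (b) is the regime addressed by the original proof, and adds (4). Neither setting needs a bound on $\|h-d\|$.

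Neither added hypothesis can be deleted, and no ordering of the quantifiers on $T$ and $\gamma$ rescues the original statement.

**Theorem 3.** *There is a problem with $M=N=2$ that satisfies (U) and all the hypotheses of [1, Theorem 2] for $K=1$, every $T$, and every $\gamma\le1/\beta$. For each such $T$ and $\gamma$, it has a point where $h=0$ but $\nabla F\ne0$. Started there, $1$-RMD converges to a non-stationary point, whatever its step sizes.*

Failure does not require a special starting point, a variable initialization, or a direct dependence of $f$ on $\lambda$.

**Theorem 4.** *Let $0<\alpha<\beta$, $\gamma\le1/\beta$, $K\ge1$, and $\kappa\theta_K>1$. There is a problem with these constants, with $w_0=0$, $p=0$, quadratic $g$ and convex $f$, that satisfies all the hypotheses of [1, Theorem 2], and all those of Theorem 2 in setting (b) except (4). For all large $T$, all $\lambda_1\neq0$, and all positive step sizes,*

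$$\inf_\tau\|\nabla F(\lambda_\tau)\|>0.$$

These results are proved in Appendices E and F. The faulty step in [1] is in the proof of its Lemma B.1, where the error $\|A^n-\rho^nI\|$ is replaced by $\|A-\rho I\|^n$. For $A=\operatorname{diag}(1-\gamma\alpha,1-\gamma\beta)$ with $\alpha<\beta$ and fixed $n$, the first quantity has order $\gamma$, while the second has order $\gamma^n$.

### 3.3 Relationship with implicit differentiation

The matrix $Z=-\nabla_{\lambda,w}g\,(\nabla_{w,w}g)^{-1}$, evaluated at $w^*=\lim w_t$, is the Jacobian given by implicit differentiation. The convergence $Z_T\to Z$ is classical [8], and we reprove it in Appendix B. Thus $\kappa$ measures how unevenly the lower-level solution responds to $\lambda$.

Since $b\le1$, we have $\theta_K\le(1-\sqrt a)/(1+\sqrt a)\le1-a=\rho^K$. Hence (4) holds whenever

$$K>\frac{\log\kappa}{\gamma\alpha}.$$

In particular, every $K\ge1$ works when $\kappa=1$, which includes the case $M=1$.

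For a $K$-term Neumann series at an exact fixed point, the criterion of [3] gives descent when $\operatorname{cond}(B)^2\rho^K<1$. A similar one-step condition appears in [2]. Those results allow general contractions and involve $B$. Ours uses the symmetry of $A$ and involves $Z$.

## 4 EXAMPLE

### 4.1 Toy problem

The toy problem of [1] has $p=0$, a constant initialization, and $g=\frac12(w-\lambda)^\top H(w-\lambda)$ with $H=\operatorname{diag}(1,\frac12)$. Here $Z=I$, so $\kappa=1$. In fact,

$$Z_T=I-(I-\gamma H)^T,\qquad Y_T=I-(I-\gamma H)^K$$

are positive diagonal matrices, so (3) holds for all $T\ge K$. The argument of Appendix D therefore applies at every depth, which explains the exact convergence reported for that problem.

## 5 CONCLUSION

Full rank and non-interference alone do not make truncated back-propagation converge to a stationary point. They suffice for a constant initialization when $\gamma$ is small relative to a fixed horizon. For long horizons they suffice when $\kappa\theta_K<1$, and convergence can fail when $\kappa\theta_K>1$. This threshold is a worst-case statement, and we have not treated the case of equality.

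# Appendix

## A Proof of Proposition 1

By (2), $d-h=Z_{T-K}A_{T-K+1}\cdots A_Tv$, and each of the $K$ displayed factors $A_t$ has norm at most $\rho$. Moreover, $\|Z_{T-K}\|\le M_B\sum_{j=0}^{T-K}r^j$ whenever all $\|A_t\|\le r$. Take $r=2$ in general, and $r=\rho$ under global strong convexity. ∎

## B Proof of Lemma 1

It suffices to show that $Z_T^\top Y_T$, after a positive rescaling, converges uniformly on $\Lambda$ to a matrix whose quadratic form is uniformly positive. All limits below are uniform on $\Lambda$.

The gradient step is $2$-Lipschitz, so

$$\|w_{t+1}-w_t\|\le2^t\gamma\|\nabla_wg(w_0,\lambda)\|.\tag{7}$$

We use (7) only to obtain the limits of $A_t$ and $B_t$. For quadratic $g$, the second derivatives are constant and those limits are immediate.

**(a)** Put $C=-\nabla_{\lambda,w}g(w_0,\lambda)$ and let $\gamma\to0$. By (7) and (U), $A_t\to I$ and $B_t/\gamma\to C$ for $1\le t\le T$. Since $B_0=0$, (2) gives

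$$\gamma^{-2}Z_T^\top Y_T\to TK\,C^\top C.$$

This limit is uniformly positive because $C$ has full column rank.

**(b)** For $t\ge t_0$, the gradient step is $\rho$-Lipschitz on $[w_t,w_{t+1}]$, so $\|w_{t+2}-w_{t+1}\|\le\rho\|w_{t+1}-w_t\|$. With (7), this shows that $w_t$ converges. By (U), $A_t\to A$ and $B_t\to B$. The matrix $A$ is symmetric with spectrum in $[1-\gamma\beta,\rho]$. Hence $Z$ is bounded and $\sigma_{\min}(Z)\ge\sigma_{\min}(B)$.

Subtracting $Z=ZA+B$ from $Z_t=Z_{t-1}A_t+B_t$ gives

$$Z_t-Z=(Z_{t-1}-Z)A_t+Z(A_t-A)+(B_t-B).$$

The finite numbers $e_t=\sup_\Lambda\|Z_t-Z\|$ thus satisfy $e_t\le\rho e_{t-1}+o(1)$ for $t>t_0$, so $Z_T\to Z$. Since $Y_T$ has only $K$ terms,

$$Y_T\to B(I+A+\dots+A^{K-1})=ZD,\qquad D=I-A^K.$$

The symmetric matrix $D$ has spectrum in $[a,b]$. On this interval, $(x-m)/(x+m)$ increases from $-\theta_K$ to $\theta_K$, where $m=\sqrt{ab}$. Therefore $\|(D-mI)v\|\le\theta_K\|(D+mI)v\|$, and (5) gives

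$$4m\langle Zv,ZDv\rangle\ge\sigma_{\min}(Z)^2(1-\kappa^2\theta_K^2)\|(D+mI)v\|^2\ge\sigma_{\min}(B)^2(1-\kappa^2\theta_K^2)m^2\|v\|^2.$$

By (4), the limit of $Z_T^\top Y_T$ is uniformly positive. ∎

## C Proof of Theorem 1

We have $\|\nabla F(\lambda_\tau)\|\le G$ and $\|h_\tau\|\le G+\epsilon$. Smoothness therefore gives

$$\mathbb E[F(\lambda_{\tau+1})\mid\lambda_\tau]\le F(\lambda_\tau)-\eta_\tau\big(\|\nabla F(\lambda_\tau)\|^2-G\epsilon\big)+\tfrac L2\eta_\tau^2(G+\epsilon)^2.$$

Take expectations, sum over $\tau$, and divide by $\sum\eta_\tau$. ∎

## D Proof of Theorem 2

The use of (6) follows [1]. Convergence along sufficient descent directions is classical (see [9]), and we give a direct argument.

Put $u^2=\|p\|^2+\|v\|^2$ and $c_1=\min(c_0,c)$. By (3) and (6),

$$\langle d,h\rangle=\langle p,d+h-p\rangle+\langle Z_Tv,Y_Tv\rangle\ge c_1u^2.$$

The matrices $Z_T$ and $Y_T$ are bounded on $\Lambda$, so $\|d\|,\|h\|\le\Gamma u$ for some constant $\Gamma$. The problem is deterministic, so $d_\tau=\nabla F(\lambda_\tau)$. As soon as $\eta_\tau\le c_1/(L\Gamma^2)$, smoothness gives

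$$F(\lambda_{\tau+1})\le F(\lambda_\tau)-\tfrac12c_1\eta_\tau u_\tau^2.$$

Since $F$ is bounded below, $\sum\eta_\tau u_\tau^2<\infty$. Next, $\|d_{\tau+1}-d_\tau\|\le L\Gamma\eta_\tau u_\tau$, and hence

$$\big|\|d_{\tau+1}\|^2-\|d_\tau\|^2\big|\le L\Gamma^2(2+L\eta_\tau)\,\eta_\tau u_\tau^2.$$

The right side is summable, so $\|d_\tau\|^2$ converges. Its limit is zero, because $\sum\eta_\tau\|d_\tau\|^2<\infty$ while $\sum\eta_\tau=\infty$. ∎

## E Proof of Theorem 3

Take

$$H=\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad P=\begin{pmatrix}4&1\\-2&0\end{pmatrix},\qquad g=\tfrac12(w-P\lambda)^\top H(w-P\lambda),\qquad w_0=P\lambda.$$

The framework of [1] explicitly allows an initialization that depends on $\lambda$. Here $\alpha=1$ and $\beta=3$. We have $w_t=P\lambda$ for all $t$, so $Z_T=P^\top$. The matrices $B_0=P^\top$ and $B_t=\gamma P^\top H$, $t\ge1$, are invertible.

Let $\mathbf 1=(1,1)$, $s=P^\top\mathbf 1=(2,1)$, and $r=P^\top H\mathbf 1=(-2,1)$. Then $\langle r,s\rangle=-3$ and $\|r\|^2=5$. With $\ell(x)=\log(1+e^x)$, define

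$$f(w,\lambda)=\ell(\langle\mathbf 1,w\rangle)+\ell(-\langle r,\lambda\rangle).$$

Then $F(\lambda)=\ell(\langle s,\lambda\rangle)+\ell(-\langle r,\lambda\rangle)$ is smooth and positive. Put $\mu=\ell'(\langle s,\lambda\rangle)$ and $\nu=\ell'(-\langle r,\lambda\rangle)$, both in $(0,1)$. For $K=1$,

$$p=-\nu r,\qquad d=\mu s-\nu r,\qquad h=(\gamma\mu-\nu)r.$$

These vectors are bounded. For $\gamma\le1/3$, condition (6) holds everywhere, since

$$\langle p,d+h-p\rangle=\|p\|^2+\mu\nu(3-5\gamma)\ge\|p\|^2.$$

All the hypotheses are therefore satisfied.

The gradient $d$ never vanishes, because $r$ and $s$ are linearly independent. On the line $\lambda=xr$, however,

$$\gamma\mu-\nu=\frac{\gamma}{1+e^{3x}}-\frac1{1+e^{5x}}$$

is negative at $x=0$ and positive for large $x$. So $h$ vanishes at some point of this line, and iterates started there never move. ∎

## F Proof of Theorem 4

We use the fact that a product of three positive definite matrices can have eigenvalues with negative real part (compare [10]), and construct such a product explicitly.

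**Step 1: A negative trace.** Let $H=\operatorname{diag}(\alpha,\beta)$ and $A=I-\gamma H$, so that $D=I-A^K=\operatorname{diag}(a,b)$. For $y=(\sqrt b,\sqrt a)$ and $m=\sqrt{ab}$,

$$(D+mI)y=m(\sqrt b+\sqrt a)(1,1),\qquad (D-mI)y=m(\sqrt b-\sqrt a)(-1,1).$$

Let $Z$ be the symmetric matrix with eigenvalue $1$ on $(1,1)$ and eigenvalue $\kappa$ on $(-1,1)$. By (5),

$$4m\langle Zy,ZDy\rangle=2m^2(\sqrt a+\sqrt b)^2(1-\kappa^2\theta_K^2)<0.$$

Thus $\operatorname{tr}(Z^2Dyy^\top)<0$. For small $\delta>0$, the positive definite matrix $Q=yy^\top+\delta I$ satisfies $\operatorname{tr}(Z^2DQ)<0$.

**Step 2: The problem.** Take

$$g=\tfrac12(w-Z\lambda)^\top H(w-Z\lambda),\qquad w_0=0,\qquad f(w)=\sqrt{1+w^\top Qw}.$$

For $t\ge1$, the matrix $B_t=\gamma ZH$ is invertible, and $B(I-A)^{-1}=Z$ has condition number $\kappa$. The function $f$ is positive and convex, with bounded gradient and Hessian. Condition (6) is trivial because $p=0$. With $E=I-(I-\gamma H)^T$, we have

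$$w_T=EZ\lambda,\qquad Z_T=ZE,\qquad Y_T=ZD.$$

Hence $F$ is smooth, $h$ and $d$ are bounded, and the stated hypotheses hold with $\Lambda=\mathbb R^2$.

**Step 3: Non-convergence.** In the variable $x_\tau=EZ\lambda_\tau$, the method reads

$$x_{\tau+1}=x_\tau-\xi_\tau Wx_\tau,\qquad W=EZ^2DQ,\qquad \xi_\tau=\eta_\tau/f(x_\tau)>0.$$

We have $\det W>0$. Since $E\to I$, we also have $\operatorname{tr}W<0$ for large $T$. Both eigenvalues of the $2\times2$ matrix $W$ then have negative real part. Therefore $X=\int_0^\infty e^{tW^\top}e^{tW}\,dt$ is positive definite and satisfies $W^\top X+XW=-I$. It follows that

$$x_{\tau+1}^\top Xx_{\tau+1}=x_\tau^\top Xx_\tau+\xi_\tau\|x_\tau\|^2+\xi_\tau^2(Wx_\tau)^\top X(Wx_\tau)\ge x_\tau^\top Xx_\tau.$$

If $\lambda_1\ne0$, then $x_\tau$ stays bounded away from zero. Since $ZEQ$ is invertible, so does

$$\|\nabla F(\lambda_\tau)\|=\frac{\|ZEQx_\tau\|}{\sqrt{1+x_\tau^\top Qx_\tau}}.\qquad∎$$
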